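# Sparse multi-stream change-point detection when the affected streams move

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of a change that affects a fraction $N^{-\beta}$ of $N$ data streams when the affected set does not stay fixed. The anomalies perform independent random walks on a network of streams, and they may vanish and be replaced. For general pre- and post-change distributions and an average run length of $\exp(N^{\zeta+o(1)})$, the optimal delay is governed by the growth rate $\Lambda(\alpha)$ of the $\alpha$-th moment of a directed polymer partition function. When the moment of order $(1-\zeta)/\beta>1$ grows exponentially, the optimal delay is logarithmic in $N$, and we find its exact constant. Otherwise, on lattices, it is a power of $N$, and we find the exponent, one borderline case excepted. A single recursive procedure of nearly linear cost attains both limits without knowing the sparsity or the post-change distribution. On lattices, higher criticism attains the logarithmic limit when its P-values come from small cells of streams. A diffusing Gaussian mean shift of any size is detected in logarithmic time in dimensions one and two. In higher dimensions the delay for very sparse changes jumps from polynomial to logarithmic exactly at the critical point of the polymer.

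**Keywords:** change-point detection, multi-stream, higher criticism, moving anomalies, directed polymers.

## 1. Introduction

A change that touches only a few of many data streams can be detected remarkably fast. Following the mixture procedure of Xie and Siegmund [22], Chan [7] showed that a normal mean shift in $N^{1-\beta}$ of $N$ streams is detectable after order $\log N$ observations, and found the best constant. Gong, Kipnis and Xie [11] proposed to compute one P-value per stream and to combine the P-values by higher criticism (HC) [10]. They analyze this rule through an offline sparse mixture whose signal strength grows linearly with the time since the change. They leave open the limit over all procedures, the behavior of HC at large run lengths, and other sparse models.

That linear growth requires an affected stream to remain affected. The assumption fails for faint objects crossing a detector array, for transmitters that change channel, and for intermittent faults. Evidence then builds up along unknown paths, and the number of candidate paths is exponential in their length. It is not clear that a logarithmic delay survives. Nor is the likelihood ratio of direct use, since it belongs to a hidden Markov model with at least $2^N$ states.

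This paper determines when the logarithmic delay survives and what replaces it when it does not. There are four contributions.

- We find the optimal delay over all stopping rules: the sharp constant in the logarithmic phase and, on lattices, the sharp exponent in the polynomial phase (Corollary 3.4). The lower bound follows from an information inequality that holds for every network and horizon.
- We give one procedure that attains both limits. It uses $O(N\log^5N)$ operations per time step and adapts to the sparsity and to the entire post-change distribution.
- We show that the HC statistic of [11] is optimal in the logarithmic phase on lattices, including at exponentially large run lengths, once each P-value is computed from a cell of streams.
- We show that for diffusing anomalies the answer depends on the dimension, with a discontinuous transition in dimension three and above (Corollary 4.1).

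The sharp delays in [7, 11, 12] concern a fixed affected set. Rovatsos, Moustakides and Veeravalli [21] treat worst-case trajectories in a network of fixed size. Castro and Tánczos [6] test for a sparse signal with a randomly refreshed support, observing one coordinate at a time. Offline detection of a single path is studied in [1, 2, 8]. The link between one hidden path and directed polymers appears in [8] and in the physics of tracking [15, 20]. We know of no earlier sharp delay for a growing sparse population of moving anomalies. Our lattice corollary uses the description of the polymer's critical point by Junk and Lacoin [13, 14].

Section 2 describes the model and the procedures. Section 3 states the main results, and Section 4 evaluates them in examples. Section 5 gives the proofs and Section 6 lists open problems. Three technical lemmas are proved in the Appendix.

## 2. Method

### 2.1 Setup

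Stream $n\in\{1,\dots,N\}$ produces a real observation $X_{n,t}$ at each time $t\ge1$. The pre- and post-change distributions $P$ and $Q$ satisfy
$$L:=\frac{dQ}{dP},\qquad 0<\chi^2:=E_P(L-1)^2<\infty .$$
Motion is described by a nonnegative $N\times N$ matrix $K$ whose row and column sums are at most one. Put $a_n=1-\sum_kK(k,n)$.

There are no anomalies before the unknown change time $\tau$. At time $\tau$, each stream independently receives a Poisson$(p)$ number of anomalies. At each later step, an anomaly at $k$ moves to $n$ with probability $K(k,n)$ and vanishes with the remaining probability. In addition, a Poisson$(pa_n)$ number of new anomalies appears at $n$. All these choices are independent, and the mean number of anomalies per stream remains $p$.

Let $I_t$ be the set of streams that carry an anomaly at time $t$. Given these sets, the observations are independent, with
$$X_{n,t}\sim Q\ \text{ if } n\in I_t,\qquad X_{n,t}\sim P\ \text{ otherwise.}$$
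We write $\mathbb P_\tau$ for the resulting law and $\mathbb P_\infty$ for the law with no change. The identity matrix gives the fixed affected set of [7, 11]. The statistician knows $P$ and $K$, and must keep the average run length (ARL) $\mathbb E_\infty T$ of the stopping time $T$ at least $\gamma$.

### 2.2 Statistics in individual streams

Fix a sequence $\ell_1,\ell_2,\dots$ of probability densities with respect to $P$ that is $L^2(P)$-dense among the square-integrable densities. Take each $\ell_i$ bounded and bounded away from zero. Let $H=\lceil\log_2N\rceil$. A *setting* is a quadruple $(\ell,q,\lambda,m)$ with
$$\ell\in\{\ell_1,\dots,\ell_H\},\qquad q,\lambda\in\{2^{-1},\dots,2^{-H}\},\qquad m\in\{1,\dots,H^2\}.$$
For a setting and a block of times $s,\dots,s+m-1$, define
$$Y_{n,s}=q,\qquad Y_{n,t+1}=\min\Big\{1,\ qa_n+\sum_kK(k,n)\,Y_{k,t}\,\ell(X_{k,t})\Big\}.\tag{1}$$
The number $Y_{n,t}$ is a rough forecast of the probability that $n\in I_t$. The recursion resembles the first-moment filters used in tracking [19]. The cap at one keeps a conspicuous anomaly from inflating the forecasts of many other streams.

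### 2.3 Detection by combining the streams

We use the forecasts to weight the next observations, as in the nonanticipating schemes of [18]. The score of the block starting at $s$ is
$$G_s=\sum_{t=s}^{s+m-1}\sum_{n=1}^N\log\big\{1+\lambda Y_{n,t}(\ell(X_{n,t})-1)\big\}.$$
Consecutive blocks are combined by a CUSUM recursion: $U_t=0$ for $t<m$, and $U_t=\max\{U_{t-m},0\}+G_{t-m+1}$ for $t\geq m$. The procedure is
$$T^*=\inf\{t:\ U_t\ge b\text{ for some setting}\},\qquad b=\log(2\gamma H^5).$$
On a network of bounded degree it takes $O(NH^5)$ operations per time step.

### 2.4 Detection using higher criticism

Suppose that the streams are the points of a cube in $\mathbb Z^d$ and that $Q$ is known. Pack the cube with $N_c=\lfloor N^{1/d}/H^3\rfloor^d$ disjoint cubic *cells* of side $H^3$. For a cell and a window length $m\le\min\{t,H^2\}$, put
$$V=E_S\prod_{j=0}^{m-1}L(X_{S_j,\,t-m+1+j}).$$
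Here $S$ starts uniformly in the cell and moves according to $K$. All factors equal one after $S$ vanishes or first leaves the cell. Thus $V$ is the likelihood ratio for a single anomaly in the cell. An observed value $v$ has P-value $\mathbb P_\infty(V\ge v)$.

Order the P-values of the cells as $\pi_{(1)}\le\dots\le\pi_{(N_c)}$ and fix $\alpha_0\in(0,1)$. The statistic used in [11] is
$$\mathrm{HC}_{t,m}=\max_{1\le i\le\alpha_0N_c}\frac{i-N_c\pi_{(i)}}{\sqrt{i(1-i/N_c)}}.$$
Let $T_{\rm HC}$ be the first $t$ at which $\max_m\mathrm{HC}_{t,m}$ exceeds $b_{\rm HC}=\{2\log(2\gamma NH^2)/(1-\alpha_0)\}^{1/2}$.

## 3. Asymptotic detection performance

### 3.1 Problem formulation

We fix $P$ and $Q$ and let $N\to\infty$, with
$$p=N^{-\beta},\qquad \log\gamma=N^{\zeta+o(1)},\qquad\gamma\ge N,$$
where $0<\beta<1$ and $\zeta\ge0$. Throughout we assume
$$\bar\alpha:=\frac{1-\zeta}{\beta}<2 .$$
The range $\bar\alpha>2$ is the domain of immediate detection in [7].

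The networks are modeled on a fixed random walk. Let $\mathbb G$ be a countable group with identity $o$. Let $\kappa\ge0$ be a finitely supported function on $\mathbb G$ of total mass $|\kappa|\in(0,1]$, and put $\mathbb K(x,y)=\kappa(x^{-1}y)$. Distances refer to the graph in which two sites are adjacent when a move between them is possible in either direction.

A stream is *$g$-regular* if its ball of radius $g$, with the weights $K$, is isomorphic as a rooted weighted digraph to the ball of radius $g$ around $o$. We consider two kinds of network.

- **Boxes.** Here $\mathbb G=\mathbb Z^d$, the streams form a cube with $N$ points, and $K$ is the restriction of $\mathbb K$.
- **Homogeneous networks.** For each $g$, every stream is $g$-regular once $N$ is large. Tori and regular graphs of growing girth are examples.

As in [11], we measure delay in probability. Define
$$\mathrm{Pow}(T,m)=\inf_\tau\mathbb P_\tau(T<\tau+m\mid T\ge\tau),$$
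where $\tau$ ranges over the times with $\mathbb P_\infty(T\ge\tau)>0$. The *optimal delay* $\mathcal D_N$ is the least $m$ for which some $T$ has $\mathbb E_\infty T\ge\gamma$ and $\mathrm{Pow}(T,m)\ge1/2$. Any other level in $(0,1)$ gives the same results.

### 3.2 The moment exponent

Let $L_{x,j}$, for $x\in\mathbb G$ and $j\ge1$, be independent copies of $L(Z)$ with $Z\sim P$. Let $S$ be the reversed walk: it starts at $o$, moves from $y$ to $x$ with probability $\mathbb K(x,y)$, and is otherwise killed. Put
$$W_t=E_S\prod_{j=1}^tL_{S_j,j},$$
with factors equal to one after killing. This mean-one martingale is the normalized partition function of a directed polymer [9]. For $1\le\alpha\le2$ define
$$M_t(\alpha)=EW_t^\alpha,\qquad\Lambda(\alpha)=\lim_{t\to\infty}\frac1t\log M_t(\alpha),\qquad\alpha_*=\max\{\alpha\in[1,2]:\Lambda(\alpha)=0\}.$$
By Lemma 5.1, $\Lambda$ is continuous and nondecreasing, with $\Lambda(1)=0$.

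Only the polynomial lower bound uses the condition
$$\sup_tM_t(\alpha)<\infty\quad\text{for }1\le\alpha<\alpha_*.\tag{M}$$
By Lemma 5.2, (M) is automatic unless $|\kappa|=1$ and $M_t(2)$ diverges subexponentially. For a normal mean shift this exception concerns at most one magnitude of the shift. For the simple random walk, (M) holds there as well (Section 4.3).

### 3.3 Asymptotic detection delay

Define
$$\Delta^*=\max_{\bar\alpha\le\alpha\le2}\frac{\alpha\beta-1+\zeta}{\Lambda(\alpha)}\quad\text{if }\alpha_*<\bar\alpha,\qquad\qquad\xi^*=\alpha_*\beta-1+\zeta\quad\text{if }\alpha_*\ge\bar\alpha.\tag{2}$$
We begin with the impossibility result. It covers every procedure, including those that know $p$ and $Q$.

**Theorem 3.1.** *Let $T=T_N$ satisfy $\mathbb E_\infty T\ge\gamma$. Then $\mathrm{Pow}(T,m)\to0$ in each of the following cases.*

*(a) $\alpha_*<\bar\alpha$, and $m\le c\log N$ for a fixed $c<\Delta^*$.*

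*(b) $\alpha_*>\bar\alpha$, and $m\le c\log N$ for any fixed $c$.*

*(c) $\alpha_*>\bar\alpha$, the network is a box, (M) holds, and $m\le N^\xi$ for a fixed $\xi<\xi^*$.*

The worst-case expected delay is at least $m\{1-\mathrm{Pow}(T,m)\}$, so these bounds apply to it as well. The next two theorems show that the bounds are attained.

**Theorem 3.2.** *For every $N$ and $K$, $\mathbb E_\infty T^*\ge\gamma$. On either kind of network, and for every $Q$ and $\beta$, $\mathrm{Pow}(T^*,m)\to1$ in each of the following cases.*

*(a) $\alpha_*<\bar\alpha$, and $m\ge c\log N$ for a fixed $c>\Delta^*$.*

*(b) $\alpha_*\ge\bar\alpha$, and $m\ge N^\xi$ for a fixed $\xi>\xi^*$.*

**Theorem 3.3.** *On a box, $\mathbb E_\infty T_{\rm HC}\ge\gamma$. If $\alpha_*<\bar\alpha$ and $m\ge c\log N$ for a fixed $c>\Delta^*$, then $\mathrm{Pow}(T_{\rm HC},m)\to1$.*

**Corollary 3.4.** *If $\alpha_*<\bar\alpha$, then on either kind of network*
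$$\mathcal D_N=(\Delta^*+o(1))\log N .$$
*If $\alpha_*\ge\bar\alpha$, then on a box satisfying (M),*
$$\mathcal D_N=N^{\xi^*+o(1)}.$$

### 3.4 Discussion

*The phase transition.* The following picture guides the proofs. At $t$ steps after the change, the posterior probability that a given stream is affected behaves like $\min\{1,pW_t\}$. One time step then supplies about $N\min_\alpha p^\alpha M_t(\alpha)$ units of information, and an alarm requires about $\log\gamma$ units. If $\alpha_*<\bar\alpha$, the supply reaches that level in logarithmic time. Otherwise it levels off near $Np^{\alpha_*}$ per step and has to be accumulated.

*Relation to previous results.* Put $\Gamma(\alpha)=\log E_PL^\alpha$. For a fixed affected set, $\Lambda=\Gamma$ and $\alpha_*=1$. If $P=\mathcal N(0,1)$ and $Q=\mathcal N(\mu,1)$, then $\Gamma(\alpha)=\alpha(\alpha-1)\mu^2/2$, and (2) becomes
$$\frac{\mu^2}{2}\Delta^*=\begin{cases}\beta-\frac{1-\zeta}2,&\frac{1-\zeta}2<\beta\le\frac{3(1-\zeta)}4,\\[2pt]\big(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta}\big)^2,&\frac{3(1-\zeta)}4<\beta<1-\zeta,\end{cases}$$
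with $\xi^*=\beta+\zeta-1$ for $\beta>1-\zeta$. These are Chan's constant and exponent [7].

*Heteroscedastic change.* For $Q=\mathcal N(\mu,\sigma^2)$ with $\sigma^2<2$, put $s_\alpha=\alpha-(\alpha-1)\sigma^2$. Then
$$\Gamma(\alpha)=\frac{\alpha(\alpha-1)\mu^2}{2s_\alpha}-(\alpha-1)\log\sigma-\frac12\log s_\alpha .$$
Take a fixed affected set and $\zeta=0$. As $\mu\to\infty$, the quantity $\mu^2\Delta^*/2$ tends to the boundary $\rho^*(\beta,\sigma)$ of [4]. This agrees with the delay formula in [11], where $\mu$ grows with $N$.

## 4. Examples

In this section $P=\mathcal N(0,1)$, $Q=\mathcal N(\mu,1)$ with $\mu>0$, and $1<\bar\alpha<2$. A fixed affected set would therefore always be detected in logarithmic time. The first two formulas for $\Lambda$ follow from Lemma 5.1, because in those examples a path of given length is determined by its endpoints.

### 4.1 Intermittent faults

Let an anomaly stay in place with probability $\theta\in(0,1)$ and vanish otherwise. Then
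$$\Lambda(\alpha)=(\Gamma(\alpha)+\alpha\log\theta)_+,\qquad\alpha_*=\min\{2,\ 1+2\mu^{-2}\log(1/\theta)\}.$$
The delay is logarithmic if $\mu^2>2\log(1/\theta)/(\bar\alpha-1)$. Otherwise it is $N^{\alpha_*\beta-1+\zeta+o(1)}$.

### 4.2 Tree-like networks

Let each stream have $r$ incoming and $r$ outgoing edges, and let the undirected girth tend to infinity. Anomalies follow a uniformly chosen outgoing edge. Then $\mathbb G$ is a free group, and
$$\Lambda(\alpha)=(\alpha-1)(\alpha\mu^2/2-\log r)_+ .$$
Logarithmic delay is possible if $\mu^2>2\log r/\bar\alpha$ and impossible if $\mu^2<2\log r/\bar\alpha$.

### 4.3 Diffusion on a lattice

Let $\kappa$ be the simple random walk on $\mathbb Z^d$. Then $W_t$ is the Gaussian polymer at inverse temperature $\mu$. Let $p^*(\mu)$ be the supremum of the $\alpha\geq1$ for which $\sup_tEW_t^\alpha<\infty$. We use three known facts.

1. For $d\le2$, $W_t\to0$ almost surely for every $\mu>0$ [5].
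2. For $d\ge3$ there is $\mu_c\in(0,\infty)$ such that $W_t\to0$ if $\mu>\mu_c$, while $W_t$ has a positive limit if $\mu\le\mu_c$. Moreover $p^*(\mu_c)=1+2/d$. See [9] and [14, Section 2.1 and Corollary 2.5].
3. If $W_t$ has a positive limit, then $p^*\ge1+2/d$, and $EW_t^\alpha$ grows exponentially for every $\alpha>p^*$ [13, Corollaries 2.8 and 2.11].

**Corollary 4.1.** *Consider a box in $\mathbb Z^d$. If $d\le2$, or if $d\ge3$ and $\mu>\mu_c$, then $\mathcal D_N\sim\Delta^*\log N$. If $d\ge3$, $\mu\le\mu_c$ and $\bar\alpha<1+2/d$, then*
$$\lim_{N\to\infty}\frac{\log\mathcal D_N}{\log N}=\beta\min\{p^*(\mu),2\}-1+\zeta\ \ge\ \Big(1+\frac2d\Big)\beta-1+\zeta>0,$$
*with equality in the middle at $\mu=\mu_c$.*

*Proof.* Let $r_j$ be the probability that two independent walks from the origin coincide at time $j$. The standard renewal expansion of $M_t(2)$ shows that, when $\chi^2\sum_{j\geq1}r_j>1$, the number $\Lambda(2)$ is the positive root of
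$$\chi^2\sum_{j\ge1}r_je^{-j\Lambda(2)}=1.\tag{3}$$
When $\chi^2\sum_jr_j<1$, the martingale $W_t$ is bounded in $L^2$. Since $\chi^2$ increases strictly with $\mu$, it follows that $\Lambda(2)>0$ for $\mu>\mu_c$. The same holds for $d\le2$ by recurrence.

In both cases $W_t\to0$, so no moment of order above one is bounded. Lemma 5.2 then gives $\alpha_*=1$. For $\mu\le\mu_c$, the third fact gives (M) and $\alpha_*=\min\{p^*,2\}$. Now apply Corollary 3.4. ∎

For instance, take $d=3$, $\zeta=0$ and any $\beta>3/5$. The delay is $N^{5\beta/3-1+o(1)}$ at $\mu=\mu_c$ and is of order $\log N$ at every larger $\mu$. The location of this jump does not depend on $\beta$.

Motion is costly even in the logarithmic phase. For $d=1$, (3) gives $\Lambda(2)=-\log\{1-(1-e^{-\mu^2})^2\}$. As $\mu\to0$, the constant $\Delta^*$ is therefore at least of order $\mu^{-4}$, compared with $\mu^{-2}$ for a fixed set.

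## 5. Proofs

Section 5.1 collects facts about partition functions. Section 5.2 bounds the power of any procedure, and Section 5.3 analyzes the block scores. The main theorems follow in Section 5.4. We write "whp" for "with probability tending to one".

### 5.1 Moments of partition functions

Let $v_t(x)=E_S[\prod_{j\le t}L_{S_j,j};\,S_t=x]$ and $u_t(\alpha)=\sum_xEv_t(x)^\alpha$.

**Lemma 5.1.** *The limit $\Lambda$ exists. It is convex, continuous and nondecreasing on $[1,2]$, and $\Lambda(1)=0$. As $g\to\infty$ along powers of two, both $g^{-1}\log M_g$ and $(g^{-1}\log u_g)_+$ converge to $\Lambda$ uniformly.*

**Lemma 5.2.** *Condition (M) holds if $\Lambda(2)>0$, if $|\kappa|<1$, or if $\sup_tM_t(2)<\infty$.*

Let $Z_{n,t}\sim P$ be independent. The partition functions of the network are
$$W_{n,0}=1,\qquad W_{n,t}=a_n+\sum_kK(k,n)L(Z_{k,t})W_{k,t-1}.\tag{4}$$
A superscript $\ell$ on $W$, $v$ or $M$ means that $L$ is replaced by the square-integrable density $\ell$, evaluated at the same underlying variables.

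**Lemma 5.3.** *On a box, $Ef(W^\ell_{n,t})\le Ef(W_t^\ell)$ for every convex $f$ and all $n,t$. On either kind of network, for each fixed $g$ and all large $N$,*
$$E(W_{n,t}^\ell)^\alpha\le M_g^\ell(\alpha)^{\lceil t/g\rceil}\qquad\text{for all }n,\ t\text{ and }\alpha\in[1,2].$$

We construct $\mathbb P_1$ as follows. Over any finite horizon, the trajectories of the anomalies form a Poisson process $\Pi$ on a finite set of paths. Call its intensity $\nu$. Take $Z'_{n,t}\sim Q$, independent of each other and of $\Pi$ and $Z$. Set $X_{n,t}=Z'_{n,t}$ if $n\in I_t$, and $X_{n,t}=Z_{n,t}$ otherwise.

We will use Mecke's formula [17, Theorem 4.1]: for $h\ge0$,
$$E\sum_{\omega\in\Pi}h(\omega,\Pi)=\int Eh(\omega,\Pi+\delta_\omega)\,\nu(d\omega).$$

### 5.2 An information inequality

Let $\psi(x)=x^2$ for $0\le x\le1$ and $\psi(x)=2x-1$ for $x\ge1$. This function is convex and increasing, and
$$\psi(x)\le2\min\{x,x^2\}\le2x^\alpha\qquad(1\le\alpha\le2).$$

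**Proposition 5.4.** *For all $N$, $K$ and $p$, every $T$ with $\mathbb E_\infty T\ge\gamma$, and every positive integer $m<\gamma$,*
$$\mathrm{Pow}(T,m)\log\frac\gamma m\le\log2+\chi^2\sum_{t=0}^{m-1}\sum_{n=1}^NE\psi(pW_{n,t}).$$

*Proof.* Work under $\mathbb P_1$, and order the observations by time and then by stream. Fix $(n,t)$. Let $\mathcal H$ be generated by the observations that precede $X_{n,t}$, and let $\eta$ be the number of anomalies at $(n,t)$. We claim that
$$E[\eta\mid\mathcal H]=E[pW_{n,t-1}\mid\mathcal H].\tag{5}$$
The point of this identity is that $W_{n,t-1}$ is computed from the noise $Z$ alone. Its law is unaffected by the anomalies, however they overlap.

Let $f\ge0$ be a function of the preceding observations. Let $\omega$ be a trajectory through $(n,t)$, and let $X^\omega$ be the data obtained by adding $\omega$ to $\Pi$. For the law of the preceding observations, adding $\omega$ has the same effect as changing the law of $Z_{\omega_s,s}$ from $P$ to $Q$ at each time $s<t$ at which $\omega$ is present. Mecke's formula therefore gives
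$$E[\eta f(X)]=\int_{\omega_t=n}Ef(X^\omega)\,\nu(d\omega)=E\Big[f(X)\int_{\omega_t=n}\prod_{s<t}L(Z_{\omega_s,s})\,\nu(d\omega)\Big].$$
The inner integral equals $p$ when $t=1$. For $t>1$, split it according to whether $\omega$ is new at time $t$ or arrives from stream $k$. By (4) and induction it equals $pW_{n,t-1}$. This proves (5).

Given $\mathcal H$, the law of $X_{n,t}$ is $(1-\hat p)P+\hat pQ$, where $\hat p=\mathbb P_1(\eta\ge1\mid\mathcal H)$. Its Kullback–Leibler divergence from $P$ is at most its chi-squared divergence, which is $\chi^2\hat p^2$. By (5) and Jensen's inequality,
$$E\hat p^2\le E\psi(E[\eta\mid\mathcal H])\le E\psi(pW_{n,t-1}).$$
Let $\mathrm{KL}_m$ be the divergence of $\mathbb P_1$ from $\mathbb P_\infty$ over the first $m$ time steps. The chain rule yields $\mathrm{KL}_m\le\chi^2\sum_{t<m}\sum_nE\psi(pW_{n,t})$.

Next, as in Lai [16], some $\tau$ satisfies $\mathbb P_\infty(T<\tau+m\mid T\ge\tau)\le m/\gamma$. Otherwise $\mathbb P_\infty(T>km)<(1-m/\gamma)^k$ for all $k\ge1$, which gives $\mathbb E_\infty T<\gamma$.

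Given $T\ge\tau$, the data before $\tau$ have the same law under $\mathbb P_\tau$ and $\mathbb P_\infty$, and they are independent of the later data. The two conditional laws up to time $\tau+m-1$ thus have divergence $\mathrm{KL}_m$. Data processing for the event $\{T<\tau+m\}$ gives
$$\mathbb P_\tau(T<\tau+m\mid T\ge\tau)\log(\gamma/m)-\log2\le\mathrm{KL}_m.\qquad∎$$

### 5.3 Growth of the block scores

For $c>0$ put
$$\Phi(c)=\min_{1\le\alpha\le2}\{c\Lambda(\alpha)-\alpha\beta\}.$$

**Proposition 5.5.** *Let $m=\lceil c\log N\rceil$, and let $R=R_N$ be a positive integer with $\log R=O(\log N)$. Suppose that*
$$\Xi:=RN^{1+\Phi(c)}\ge N^{\zeta+\epsilon_0}$$
*for a fixed $\epsilon_0\in(0,1)$. Then $\mathrm{Pow}(T^*,Rm)\to1$.*

*Proof.* It suffices to find a setting with block length $m$ for which
$$G:=\sum_{r=0}^{R-1}G_{1+rm}\ge b\quad\text{whp under }\mathbb P_1.$$
Indeed, the same sum started at $\tau$ uses only post-change data, has the same law under $\mathbb P_\tau$, and is at most $U_{\tau+Rm-1}$.

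**Choice of the setting.** Put $\epsilon=\epsilon_0/10$ and
$$u_g^\ell(\alpha)=\sum_xE\big[v_g(x)\,v_g^\ell(x)^{\alpha-1}\big],$$
where $x$ ranges over the possible values of $S_g$.

Fix $g$ and let $\ell\to L$ in $L^2(P)$. Then $v_g^\ell(x)\to v_g(x)$ and $W_g^\ell\to W_g$ in $L^2$. The integrands of $u_g^\ell$ and $M_g^\ell$ are bounded by the uniformly integrable variables $v_g(x)(1+v_g^\ell(x))$ and $1+(W_g^\ell)^2$. Hence $u_g^\ell\to u_g$ and $M_g^\ell\to M_g$ uniformly on $[1,2]$. Also $E_Q\ell\to1+\chi^2$.

By Lemma 5.1 we can therefore fix $g$, and then $\ell=\ell_i$, so that $\delta:=E_Q\ell-1>0$ and, for all $\alpha\in[1,2]$,
$$\frac cg\log M_g^\ell(\alpha)\le c\Lambda(\alpha)+\epsilon,\qquad c\varphi(\alpha)_+\ge c\Lambda(\alpha)-\epsilon,\qquad\text{where }\varphi:=\frac1g\log u_g^\ell.\tag{6}$$
Take $q\in(p/2,p]$ and $\lambda\in(N^{-5\epsilon}/2,N^{-5\epsilon}]$. These choices form a setting when $N$ is large. Put $D=\sup\ell\ge1$.

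For $t\le Rm$, let $Y_{n,t}$ be the statistic (1) of the block that contains $t$. Define
$$A_t=\sum_{n\in I_t}Y_{n,t},\qquad A=\sum_{t\le Rm}A_t,\qquad B=\sum_{t\le Rm}\sum_nY_{n,t}^2 .$$
Let $\mathcal G_t$ be generated by $\Pi$ and by $Z,Z'$ up to time $t$. Then $Y_{n,t}$ and $A_t$ are $\mathcal G_{t-1}$-measurable.

**Step 1: the score in terms of $A$ and $B$.** The variable $y=\lambda Y_{n,t}(\ell(X_{n,t})-1)$ is at least $-1/2$, so $(1+y)^{-1}\le1-y+2y^2$. Consequently
$$E[(1+y)^{-1}\mid\mathcal G_{t-1}]\le\exp\big(-\lambda\delta Y_{n,t}1\{n\in I_t\}+2\lambda^2D^2Y_{n,t}^2\big).$$
The observations at time $t$ are independent given $\mathcal G_{t-1}$. It follows that $E\exp(\lambda\delta A-2\lambda^2D^2B-G)\le1$. Thus, whp,
$$G\ge\lambda\delta A-2\lambda^2D^2B-\log N.\tag{7}$$

**Step 2: an upper bound on $B$.** We show that the extra weight which anomalies spread over the network is controlled by the weight they carry themselves.

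Let $Y^0$ be computed by (1) from $Z$ in place of $X$. At $j$ steps into a block, $Y^0_{n,t}$ is bounded by a copy of $\min\{1,qW_{n,j}^\ell\}$. We have $\min\{1,x\}^2\le x^\alpha$ for every $\alpha\in[1,2]$. Lemma 5.3 and (6) therefore give
$$E\sum_{t,n}(Y_{n,t}^0)^2\le RmN\min_\alpha p^\alpha M_g^\ell(\alpha)^{\lceil m/g\rceil}\le\Xi N^{\epsilon+o(1)}.\tag{8}$$

Put $e_{n,t}=(Y_{n,t}-Y_{n,t}^0)_+$ and $e_t=\sum_ne_{n,t}$. The map $x\mapsto\min\{1,x\}$ is nondecreasing and 1-Lipschitz, and the row sums of $K$ are at most one. Within a block, this gives
$$e_{t+1}\le\sum_{k\notin I_t}e_{k,t}\,\ell(Z_{k,t})+DA_t,\qquad\text{so}\qquad E[e_{t+1}\mid\mathcal G_{t-1}]\le e_t+DA_t .$$
The variable $\bar A_t=1+A_1+\dots+A_t$ is $\mathcal G_{t-1}$-measurable and nondecreasing in $t$. Hence
$$E\frac{e_{t+1}}{\bar A_{t+1}}\le E\frac{e_t}{\bar A_t}+D\,E\frac{A_t}{\bar A_t}.$$
Now $e_t=0$ at the start of each block, and $A_t/\bar A_t\le\log(\bar A_t/\bar A_{t-1})$. Summing over $t$,
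$$E\frac{\sum_te_t}{1+A}\le mD\log(1+NRm)=O(\log^2N).\tag{9}$$
Since $e_{n,t}\le1$, we have $Y_{n,t}^2\le2(Y_{n,t}^0)^2+2e_{n,t}$. Markov's inequality in (8) and (9) shows that, whp,
$$B\le N^{2\epsilon}(\Xi+A).\tag{10}$$

**Step 3: the weight carried by one anomaly.** The function $\varphi$ is convex. By the minimax theorem and (6), there is $c'\in[0,c]$ with
$$\min_\alpha\{c'\varphi(\alpha)-\alpha\beta\}=\min_\alpha\{c\varphi(\alpha)_+-\alpha\beta\}\ge\Phi(c)-\epsilon.\tag{11}$$
Let $k$ be the largest integer with $kg\le\min\{c'\log N,m-1\}$. Call a stream *deep* if all streams within distance $m$ of it are $g$-regular. For large $N$, the number $N'$ of deep streams is at least $N/2$.

For streams $x,x'$ define
$$w_t(x,x')=\sum_{x=z_0,z_1,\dots,z_g=x'}\ \prod_{j=0}^{g-1}\ell(X_{z_j,t+j})K(z_j,z_{j+1}).$$
Suppose that an anomaly $\omega$ occupies a deep stream at the start $s$ of block $r$. For $1\le i\le k$ put
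$$F_i=w_{s+(i-1)g}(\omega_{s+(i-1)g},\omega_{s+ig}),$$
with $F_i=0$ if $\omega$ has vanished by time $s+ig$. Let
$$\Theta_r(\omega)=\min\{1,qF_1\cdots F_k\}.$$
For all other anomalies let $\Theta_r(\omega)=0$.

If $Y_{x,t}\le D^{-g}$, the mass issuing from $(x,t)$ in (1) stays at most one for $g$ steps. Induction over these steps gives $Y_{x',t+g}\ge Y_{x,t}\,w_t(x,x')$. Now let $\omega$ survive until time $s+kg$. Either $Y$ exceeds $D^{-g}$ somewhere along $\omega$, or $Y_{\omega_{s+kg},s+kg}\ge qF_1\cdots F_k$. In every case,
$$\sum_{t\text{ in block }r}Y_{\omega_t,t}\ge D^{-g}\Theta_r(\omega).\tag{12}$$

Let $f_r(\omega)$ be the mean of $\Theta_r(\omega)$ when $\omega$ is the only anomaly. Let $\bar f$ be the average of $f_r$ over the motion from a deep stream. By regularity, $\bar f$ does not depend on that stream. For a lone anomaly with random motion, $F_1\cdots F_k$ is distributed as a product of $k$ independent copies of one variable $F$. The positive values of $F$ lie in a fixed compact subset of $(0,\infty)$.

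The data along the anomaly's path have density $\prod L$ with respect to pure noise. Sum this density against the path probabilities over all paths from $x$ to $x'$, and then reverse time. The contribution of the endpoint $x'$ to $E[F^{\alpha-1};F>0]$ becomes $E[v_g(z)v_g^\ell(z)^{\alpha-1}]$, where $z=(x')^{-1}x$. Summing over $x'$,
$$E[F^{\alpha-1};F>0]=u_g^\ell(\alpha).$$

Let $\alpha$ attain the minimum on the left of (11). Tilt each factor by the density $F^{\alpha-1}1\{F>0\}/u_g^\ell(\alpha)$, and write $\tilde E$ for the tilted mean. With $J=\log(qF_1\cdots F_k)$,
$$\bar f=q^{\alpha-1}u_g^\ell(\alpha)^k\ \tilde E\min\{e^{-(\alpha-1)J},e^{(2-\alpha)J}\}.$$
Under the tilt, $J/\log N\to c'\varphi'(\alpha)-\beta$ in probability. By the choice of $\alpha$, this limit is zero if $1<\alpha<2$, nonnegative if $\alpha=1$, and nonpositive if $\alpha=2$. In each case the tilted mean is at least $N^{-o(1)}$. Thus (11) gives
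$$p\bar f\ge N^{\Phi(c)-\epsilon-o(1)}.\tag{13}$$

**Step 4: a lower bound on $A$.** By (13), the sum $\sum_{\omega\in\Pi}\sum_rf_r(\omega)$ has mean
$$\mathsf m=RN'p\bar f\ge\Xi N^{-\epsilon-o(1)}\to\infty .$$
Its variance is $\int(\sum_rf_r)^2d\nu$. We have $f_r\le1$. Given a trajectory up to the start of block $r$, the mean of $f_r$ is at most $\bar f$. The variance is therefore at most $\mathsf m(1+2R\bar f)$. This is $o(\mathsf m^2)$, because $N'p\to\infty$.

Call $\omega$ *isolated* in block $r$ if no other anomaly is within distance $4g$ of it at any time of the block. Balls of radius $4g$ have bounded size. By Mecke's formula, the non-isolated pairs $(\omega,r)$ contribute $O(mp\,\mathsf m)=o(\mathsf m)$ to the mean. Hence the sum of $f_r(\omega)$ over the isolated pairs is at least $\mathsf m/2$ whp.

At each time, $\Theta_r(\omega)$ uses only observations within distance $2g$ of $\omega$. For distinct isolated pairs these sets of observations are disjoint, and they contain no other anomaly. Given $\Pi$, the corresponding variables $\Theta_r(\omega)$ are thus independent, lie in $[0,1]$, and have means $f_r(\omega)$. By Chebyshev's inequality their sum is at least $\mathsf m/4$ whp. Isolated anomalies occupy distinct streams, so (12) gives, whp,
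$$A\ge\Xi N^{-2\epsilon}.\tag{14}$$

**Conclusion.** By (10) and (14), $B\le2N^{4\epsilon}A$ whp. Then (7) and the choice of $\lambda$ give, for large $N$,
$$G\ge\tfrac12\lambda\delta A-\log N\ge\Xi N^{-8\epsilon}\ge N^{\zeta+2\epsilon}>b.\qquad∎$$

### 5.4 Proof of the main results

*Proof of Theorem 3.1.* In cases (a) and (b), some $\alpha\in[1,2]$ satisfies $c\Lambda(\alpha)<\alpha\beta-1+\zeta$. In (a) take the maximizer in (2), and in (b) take $\alpha_*$. By Lemmas 5.1 and 5.3 with $g$ large, the double sum in Proposition 5.4 is at most
$$2Nmp^\alpha M_g(\alpha)^{\lceil m/g\rceil}\le N^{\zeta-\epsilon}$$
for some $\epsilon>0$ and all large $N$.

In case (c), (M) provides an $\alpha$ with $\xi<\alpha\beta-1+\zeta$ and $\sup_tM_t(\alpha)<\infty$. If $\alpha_*=1$, take $\alpha=1$. By the first part of Lemma 5.3, the double sum is $O(N^{1+\xi-\alpha\beta})$, which is again at most $N^{\zeta-\epsilon}$.

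Finally, $\log(\gamma/m)$ is at least a constant multiple of $\log\gamma$. This is clear when $\zeta>0$. When $\zeta=0$ it follows from $m\le N^{2\beta-1}\le\gamma^{2\beta-1}$. Proposition 5.4 now gives $\mathrm{Pow}(T,m)\to0$. ∎

*Proof of Theorem 3.2.* Under $\mathbb P_\infty$, for each setting and each $s$, the sequence $\exp(\sum_{r<R}G_{s+rm})$ is a mean-one martingale in $R$. Ville's inequality, with a union bound over the settings and over $s\le t$, gives $\mathbb P_\infty(T^*\le t)\le t/(2\gamma)$. Hence
$$\mathbb E_\infty T^*\ge\sum_{t\ge0}\Big(1-\frac t{2\gamma}\Big)_+\ge\gamma.$$

In case (a), $c\Lambda(\alpha)-\alpha\beta+1-\zeta>0$ for every $\alpha\in[1,2]$. This is immediate for $\alpha<\bar\alpha$, and it follows from $c>\Delta^*$ for $\alpha\geq\bar\alpha$. By continuity, $1+\Phi(c)>\zeta$. Apply Proposition 5.5 with $R=1$.

In case (b), note that $\Phi(c)\to-\alpha_*\beta$ as $c\to\infty$. Choose $\xi'\in(\xi^*,\xi)$, and then $c$ with $\xi'+1+\Phi(c)>\zeta$. Apply Proposition 5.5 with $R=\lceil N^{\xi'}\rceil$. For large $N$ we have $R\lceil c\log N\rceil\le N^\xi$. ∎

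*Proof of Theorem 3.3.* Under $\mathbb P_\infty$, the P-values of the cells are independent and stochastically at least uniform. If the $i$-th term of $\mathrm{HC}_{t,m}$ exceeds $b_{\rm HC}$, then at least $i$ P-values lie below
$$\{i-b_{\rm HC}\sqrt{(1-\alpha_0)i}\}/N_c .$$
A binomial variable with mean $a<i$ reaches $i$ with probability at most $\exp\{-(i-a)^2/(2i)\}$. The event therefore has probability at most $1/(2\gamma NH^2)$. A union bound gives $\mathbb P_\infty(T_{\rm HC}\le t)\le t/(2\gamma)$, and the ARL bound follows as before.

For the power, take $m=\lceil c\log N\rceil$ and $\epsilon>0$ with $\zeta+3\epsilon<1+\Phi(c)$. By Proposition 5.5, the rule $T^*$ tuned to the ARL $\exp(N^{\zeta+2\epsilon})$ has $\mathrm{Pow}(T^*,m)\to1$. Apply Proposition 5.4 to that rule. With Lemma 5.3 and the martingale property of $W_t$, it forces
$$E\psi(pW_{m-1})\ge N^{\zeta+\epsilon-1}\qquad\text{for large }N.$$

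Consider the window that starts at $\tau$. Let $P_0$ be the null law of the data in one cell, let $dP_1=V\,dP_0$, and put $\bar p=pH^{3d}$. For large $N$, a walk from the center cannot leave the cell in $m$ steps. By the reflection $x\mapsto-x$, its partition function is distributed as $W_{m-1}$ times an independent factor of mean one. Hence $E_0\psi(\bar pV)\ge E\psi(pW_{m-1})$, and so
$$2\bar p\,E_1\min\{1,\bar pV\}\ge N^{\zeta+\epsilon-1}.$$

Let $z_0=2/\alpha_0$, and let $z$ range over the numbers $2^jz_0\le1/\bar p$ with $j\geq0$. Then
$$\min\{1,\bar pV\}\le\bar pz_0+\sum_z2\bar pz\,1\{V>z\}.$$
We have $\bar p^2=o(N^{\zeta-1})$ because $\bar\alpha<2$. Therefore one of these $O(\log N)$ levels $z$ satisfies
$$\bar p^2zy\ge N^{\zeta+\epsilon-1-o(1)},\qquad\text{where }y=P_1(V>z).$$
Put $x=P_0(V>z)$, so that $x\le y/z\le\alpha_0/2$. Put $s=N_c\bar py/8$. Since $\bar pz\le1$, both $s$ and $s^2/(N_cx)$ are at least $N^{\zeta+\epsilon-o(1)}$.

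The statistic $V$ increases with each $L(X_{n,t})$, and $L(X)$ is stochastically larger under $Q$ than under $P$. Removing anomalies therefore makes the number of cells with $V>z$ stochastically smaller. In each cell keep one uniformly chosen initial anomaly, if there is any, and keep it only until it leaves the cell. The cells are then independent with law $(1-p')P_0+p'P_1$, where $p'=1-e^{-\bar p}\ge\bar p/2$.

It follows that the number of cells with $V>z$ dominates a binomial variable with mean $N_cx+2s$. By Chebyshev's inequality, it is at least $i=\lceil N_cx+s\rceil$ whp. For large $N$, $i\le\alpha_0N_c$. Each of these cells has P-value at most $x$. Thus, whp,
$$\mathrm{HC}_{\tau+m-1,m}\ge\frac{s}{\sqrt{N_cx+s+1}}\ge N^{(\zeta+\epsilon)/2-o(1)}>b_{\rm HC}.$$
This event depends only on post-change data, and its probability does not depend on $\tau$. ∎

## 6. Conclusions and open challenges

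The logarithmic delay of sparse change-point detection does not require a fixed affected set. What matters is whether one moment of the single-anomaly likelihood ratio grows exponentially. The order of that moment, $(1-\zeta)/\beta$, is set by the sparsity and the ARL. A capped local recursion is first-order optimal without exact filtering. Several questions remain.

*Networks without a boundary.* In the polynomial phase, the matching lower bound is proved only for boxes. On homogeneous networks we have the upper bound $N^{\xi^*+o(1)}$ and a superlogarithmic lower bound. Closing the gap for tori and expanders requires moment bounds beyond the mixing time.

*Finer asymptotics.* When $\alpha_*=\bar\alpha$, we show only that the delay is $N^{o(1)}$. Our upper bounds concern the delay in probability, and we have not studied performance at finite $N$.

*Unknown or evasive motion.* Both procedures use $K$. The minimax delay over all trajectories that obey a speed limit remains open.

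## References

1. Agaskar, A. and Lu, Y. M. (2015). Optimal detection of random walks on graphs: performance analysis via statistical physics. arXiv:1504.06924.
2. Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
3. von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
4. Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B* 73.
5. Carmona, P. and Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields* 124.
6. Castro, R. M. and Tánczos, E. (2017). Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals. arXiv:1702.07899.
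7. Chan, H. P. (2017). Optimal sequential detection in multi-stream data. *Ann. Statist.* 45.
8. Chatterjee, S. and Zeitouni, O. (2017). Thresholds for detecting an anomalous path from noisy environments. arXiv:1704.05991.
9. Comets, F. (2017). *Directed Polymers in Random Environments.* Springer.
10. Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
11. Gong, T., Kipnis, A. and Xie, Y. (2024). Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597.
12. Huang, J. (2023). Optimal sequential detection by sparsity likelihood. arXiv:2306.00343.
13. Junk, S. and Lacoin, H. (2024). The tail distribution of the partition function for directed polymers in the weak disorder phase. arXiv:2405.04335.
14. Junk, S. and Lacoin, H. (2025). Coincidence of critical points for directed polymers for general environments and random walks. arXiv:2502.04113.
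15. Kim, S. W. P. and Lamacraft, A. (2024). The planted directed polymer: inferring a random walk from noisy images. Preprint.
16. Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.
17. Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.
18. Lorden, G. and Pollak, M. (2005). Nonanticipating estimation applied to sequential analysis and changepoint detection. *Ann. Statist.* 33.
19. Mahler, R. (2003). Multitarget Bayes filtering via first-order multitarget moments. *IEEE Trans. Aerosp. Electron. Syst.* 39.
20. McCulloch, E. and Nahum, A. (2026). Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.
21. Rovatsos, G., Moustakides, G. V. and Veeravalli, V. V. (2020). Quickest detection of moving anomalies in sensor networks. arXiv:2007.14475.
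22. Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. *Ann. Statist.* 41.

## Appendix: Technical lemmas

Let $\mathcal F_t$ be generated by the weights $L_{x,j}$ with $j\le t$. The operator $\mathbb K$ is a contraction in each norm $\|\cdot\|_\alpha$ on $\mathbb G$, for $1\le\alpha\le\infty$. The Markov property of $S$ gives
$$v_{t+1}(x)=L_{x,t+1}(\mathbb Kv_t)(x),\qquad W_{t+1}-W_t=\sum_x(L_{x,t+1}-1)(\mathbb Kv_t)(x),\tag{15}$$
$$W_{t+s}=(W_t-\|v_t\|_1)+\sum_xv_t(x)W_s^{x,t}.\tag{16}$$
Here $W_t\ge\|v_t\|_1$, and each $W_s^{x,t}$ is a copy of $W_s$ independent of $\mathcal F_t$.

*Proof of Lemma 5.1.* Apply Minkowski's inequality to (16), conditionally on $\mathcal F_t$. Since $M_s\ge1$, this gives $M_{t+s}\le M_tM_s$. Splitting paths at time $t$ and using $(\sum_ia_i)^\alpha\ge\sum_ia_i^\alpha$ gives $u_{t+s}\ge u_tu_s$. By Fekete's lemma,
$$\Lambda=\inf_t\frac1t\log M_t,\qquad\Lambda_0:=\lim_t\frac1t\log u_t=\sup_t\frac1t\log u_t .$$

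For martingale differences $d_i$ and $1\le\alpha\le2$, the inequality of [3] states that $E|\sum_id_i|^\alpha\le2\sum_iE|d_i|^\alpha$. Applying it to the individual terms of (15) gives the second bound in
$$u_t\le M_t\le C\Big(1+\sum_{j<t}u_j\Big).\tag{17}$$
The first bound follows from $W_t\ge\|v_t\|_1$. Hence $\Lambda=(\Lambda_0)_+$.

Thus $\Lambda$ is both an infimum and a supremum of continuous functions, so it is continuous. It is convex as a limit of convex functions. It is nonnegative and vanishes at one, so it is nondecreasing. Both approximations in the lemma are monotone along powers of two, and Dini's theorem makes their convergence uniform. ∎

For polymers on $\mathbb Z^d$ in weak disorder, with weights having all moments, the conclusion of Lemma 5.2 is in [13], which extends earlier work of Junk. The proof below borrows their idea of comparing $W_t$ with $\max_xv_t(x)$. It needs only $\chi^2<\infty$.

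*Proof of Lemma 5.2.* The case $\sup_tM_t(2)<\infty$ is immediate. If $|\kappa|<1$ and $\Lambda(2)=0$, then $u_t(1)=|\kappa|^t$ and $u_t(2)\le1$. Hölder's inequality gives $u_t(\alpha)\le|\kappa|^{(2-\alpha)t}$, and (M) follows from (17).

Now let $\Lambda(2)>0$ and write $\alpha=\alpha_*$. It suffices to prove $P(W_t>z)\le Cz^{-\alpha}$ for all $t,z\ge1$. Let $\sigma$ be the first $j$ with $\|v_j\|_\infty>z$, capped at $t$. Then $1\le\sigma\le t$.

Apply (16) at time $\sigma$. Since $M_s$ is nondecreasing in $s$, we get $M_{t+s}(\alpha)\ge M_s(\alpha)\,E\|v_\sigma\|_\alpha^\alpha$ for all $s$. Iterating this bound and using $\Lambda(\alpha)=0$ shows that
$$E\|v_\sigma\|_\alpha^\alpha\le1.\tag{18}$$

Put $h_j=\|v_j\|_2^2$ and $\Sigma=E\sum_{j<\sigma}h_j<\infty$. Since $\Lambda(2)>0$, some $g$ has $u_g(2)\ge2$. Then
$$E[h_{j+g}\mid\mathcal F_j]\ge2h_j,\qquad E[h_{j+1}\mid\mathcal F_j]\le(1+\chi^2)h_j .$$
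With $C_1=\sum_{i<g}(1+\chi^2)^i$, it follows that
$$2\Sigma\le E\sum_{j<\sigma}h_{j+g}\le\Sigma+E\sum_{i<g}h_{\sigma+i}\le\Sigma+C_1Eh_\sigma .$$
Hence $\Sigma\le C_1Eh_\sigma$.

Choose $a\ge1$ with $C_1E_P[L^2;L>a]\le1/2$, and split $h_\sigma=\sum_xv_\sigma(x)^2$ into two parts.

- Where $L_{x,\sigma}\le a$, we have $v_\sigma(x)\le az$. By (18), these terms contribute at most $(az)^{2-\alpha}$ in mean.
- The remaining terms sum to at most $\sum_{j<\sigma}\sum_xL_{x,j+1}^21\{L_{x,j+1}>a\}(\mathbb Kv_j)(x)^2$. This has mean at most $\Sigma/(2C_1)$.

Therefore $\Sigma\le2C_1(az)^{2-\alpha}$. By (15), $EW_\sigma^2\le1+\chi^2\Sigma$. Together with (18), this gives
$$P(W_t>z)\le P(\sigma<t)+P(W_\sigma>z)\le z^{-\alpha}+z^{-2}(1+\chi^2\Sigma)\le Cz^{-\alpha}.\qquad∎$$

*Proof of Lemma 5.3.* Unrolling (4) shows that $W_{n,t}^\ell$ is the partition function of the reversed walk on the network, started at $n$.

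On a box, this walk is the reversed walk on $\mathbb Z^d$, killed at its first exit. So $W_{n,t}^\ell$ is obtained from a copy of $W_t^\ell$ by replacing some factors along each path by one. Restore these factors one space-time site at a time. Let $\mathsf w$ be the mean-one weight at the current site, and condition on all other weights. The partition function changes from $c+a\mathsf w+a'$ to $c+(a+a')\mathsf w$, for some $a,a',c\ge0$. The former is a convex combination of the latter and its mean. By Jensen's inequality, each step can only increase the mean of a convex function. This proves the first claim.

For $t\le g$ we now have $\max_nE(W_{n,t}^\ell)^\alpha\le M_g^\ell(\alpha)$. On a box this follows from the first claim, and on a homogeneous network it follows from $g$-regularity. The decomposition (16) also holds on the network, and Minkowski's inequality shows that $\max_nE(W_{n,t}^\ell)^\alpha$ is submultiplicative in $t$. The second claim follows. ∎
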